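# A two-point proof of the prediction error bound for learned Gaussian process models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wågberg, Zachariah, Schön and Stoica gave a lower bound on the mean-square error (MSE) of Gaussian process regression with unknown hyperparameters. Both of their derivations rest on an information matrix for all the hyperparameters. We obtain the bound by subtracting one linear function of the data and applying the Cauchy–Schwarz inequality once. The proof needs no score functions, block matrices or derivatives of the kernel, and no differentiation under an integral sign. Its assumption on the bias of the predictor is weaker than that of either original derivation, and an example shows that this assumption cannot be dropped.

## 1 Introduction

We study the prediction of an unknown function $f$ at a test input $\mathbf x_\star$ from noisy samples

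$$
y_i=f(\mathbf x_i)+\varepsilon_i,\qquad i=1,\dots,N. \tag{1}
$$

If $f$ is a Gaussian process with known hyperparameters and the noise is Gaussian, the smallest possible MSE is the predictive variance. In practice the hyperparameters are fitted to the same samples, and this has a cost. Wågberg et al. (2017, Result 2) bounded the cost from below by a closed-form expression that allows nonlinear mean functions and unknown covariance parameters.

That expression contains no derivatives with respect to the covariance parameters. Its two derivations nevertheless introduce such derivatives and then show that they drop out.

The contribution of this paper is a proof in which they never arise. We hold the covariance at its true value, isolate a scalar statistic, and compare its expectations at two values of the mean parameter. The tools are classical and are credited in Section 2, but no information inequality is taken as given.

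## 2 Problem formulation and related work

Let $f$ be a Gaussian process with mean function $m_{\boldsymbol\alpha}$ and covariance function $k_{\boldsymbol\beta}$ on an arbitrary input space. The $\varepsilon_i$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $f$. The true hyperparameters are $\boldsymbol\theta=(\boldsymbol\alpha,\boldsymbol\beta,\sigma^2)$. Write $f_\star=f(\mathbf x_\star)$ and

$$
\mathbf K=\{k_{\boldsymbol\beta}(\mathbf x_i,\mathbf x_j)\}_{i,j},\qquad
\mathbf k_\star=\{k_{\boldsymbol\beta}(\mathbf x_i,\mathbf x_\star)\}_i,\qquad
k_{\star\star}=k_{\boldsymbol\beta}(\mathbf x_\star,\mathbf x_\star).
$$

The data covariance $\mathbf C=\mathbf K+\sigma^2\mathbf I$ is assumed invertible. The kriging weights and the predictive variance are

$$
\mathbf w=\mathbf C^{-1}\mathbf k_\star,\qquad
\sigma^2_{\star|y}=k_{\star\star}-\mathbf k_\star^\top\mathbf C^{-1}\mathbf k_\star .
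$$

Only the mean parameter will be varied, so $\mathbf C$ and $\mathbf w$ are constants throughout. For a trial value $\mathbf a$, let $\mathrm E_{\mathbf a}$ denote expectation under $(\mathbf a,\boldsymbol\beta,\sigma^2)$, and put $\mathbf m(\mathbf a)=\mathrm E_{\mathbf a}\mathbf y$ and $m_\star(\mathbf a)=\mathrm E_{\mathbf a}f_\star$. Moments without a subscript are taken at $\mathbf a=\boldsymbol\alpha$.

A predictor $\hat f_\star$ is any measurable function of $\mathbf y$. In particular, it may involve estimates of all the hyperparameters. Its MSE and bias are

$$
\operatorname{MSE}(\hat f_\star)=\mathrm E\big[(f_\star-\hat f_\star)^2\big],\qquad
b(\mathbf a)=\mathrm E_{\mathbf a}\big[f_\star-\hat f_\star\big].
$$

We start by separating off the predictive variance.

**Result 1.** *If $\hat f_\star$ has finite MSE, then $T=\hat f_\star-\mathbf w^\top\mathbf y$ is square integrable and*

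$$
\operatorname{MSE}(\hat f_\star)=\sigma^2_{\star|y}+\operatorname{Var}T+b(\boldsymbol\alpha)^2. \tag{2}
$$

*Proof.* The variable $R=f_\star-\mathbf w^\top\mathbf y$ has variance $\sigma^2_{\star|y}$ and is jointly Gaussian with $\mathbf y$. Since $\operatorname{Cov}(\mathbf y,R)=\mathbf k_\star-\mathbf C\mathbf w=\mathbf 0$, it is independent of $\mathbf y$, and hence of $T$. Both claims now follow from $f_\star-\hat f_\star=R-T$. ∎

**Remarks:** It remains to bound $\operatorname{Var}T$ from below. This requires a condition on the predictor, since $T$ could otherwise be constant. Unbiased hyperparameter estimates do not by themselves give an unbiased predictor, as the next example shows.

**Example 1.** Take $x_1=x_2=0$, $x_\star=1$ and

$$
m_\alpha(x)=(1-x)\alpha+x\sin\alpha,\qquad k(x,x')=\max(0,1-|x-x'|),
$$

with $\alpha$ and $\sigma^2$ unknown. Then $\mathbf w=\mathbf 0$, and $f_\star\sim\mathcal N(\sin\alpha,1)$ is independent of $\mathbf y$. The estimates $\hat\alpha=(y_1+y_2)/2$ and $\hat\sigma^2=(y_1-y_2)^2/2$ are both unbiased, and $\hat\alpha\sim\mathcal N(\alpha,\tau)$ with $\tau=1+\sigma^2/2$. The plug-in predictor is $\sin\hat\alpha$. Its bias $b(a)=(1-e^{-\tau/2})\sin a$ is not even constant.

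For means linear in $\boldsymbol\alpha$, the bound below is the MSE of the best linear unbiased predictor (Goldberger, 1962). Wågberg et al. (2017) treat general means in two ways. Their main text evaluates the hybrid Cramér–Rao bound of Rockah and Schultheiss (1987). Their Appendix A, the shortest earlier derivation we know of, subtracts the conditional mean and projects what remains onto the score of $\boldsymbol\theta$. The latter is also the route to the general Cramér–Rao inequality for prediction (Yatracos, 1992; Nayak, 2002). Onzon (2013) supplies the convergence arguments that this route needs under $L^2$-differentiability.

We borrow two other ideas. Reducing prediction to estimation, as in (2), is standard; see Harville (1985) and Nayak (2000). Using a likelihood ratio in place of a score is due to Hammersley (1950) and Chapman and Robbins (1951), and (6) below is the Gaussian case of their inequality. Reuven and Messer (1997) developed bounds of that kind for hybrid parameters.

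Our aim is to combine these two ideas into a short and complete proof.

## 3 Prediction errors with unknown hyperparameters

To define the bound, assume that $\mathbf m$ and $m_\star$ are defined near $\boldsymbol\alpha$ and differentiable at $\boldsymbol\alpha$. Let $\mathbf D$ be the Jacobian of $\mathbf m$ there, and set

$$
\psi(\mathbf a)=m_\star(\mathbf a)-\mathbf w^\top\mathbf m(\mathbf a),\qquad
\mathbf g=\nabla\psi(\boldsymbol\alpha),\qquad
\mathbf M=\mathbf D^\top\mathbf C^{-1}\mathbf D, \tag{3}
$$

where $\mathbf M$ is assumed invertible.

**Result 2.** *Every predictor whose bias is stationary in the mean parameter, that is,*

$$
\nabla b(\boldsymbol\alpha)=\mathbf 0, \tag{4}
$$

*satisfies*

$$
\boxed{\operatorname{MSE}(\hat f_\star)\ \ge\ \sigma^2_{\star|y}+\mathbf g^\top\mathbf M^{-1}\mathbf g.} \tag{5}
$$

**Remarks:** Inequality (5) is the bound of Wågberg et al. (2017), and (4) holds in both settings in which they derive it.

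First, their Appendix A assumes that the mean difference between $\mathrm E[f_\star\mid\mathbf y]$ and $\hat f_\star$ is the same for every $\boldsymbol\theta$. That mean difference is the bias, so (4) follows.

Second, their main text invokes the hybrid bound. This bound concerns estimators of the pair $(f_\star,\boldsymbol\theta)$ that are locally unbiased in the mean (Reuven and Messer, 1997; Bar and Tabrikian, 2015). Applied to the component $f_\star$, that requirement contains (4). The wording of their Result 2 mentions only the unbiasedness of $\hat{\boldsymbol\theta}$. The condition on the predictor must be read as part of it, because (5) is false otherwise; see the continuation of Example 1.

Third, nothing is assumed here about the estimates of $\boldsymbol\beta$ and $\sigma^2$, or about how the kernel and the bias depend on these parameters.

*Proof.* Put $q=\mathbf g^\top\mathbf M^{-1}\mathbf g$. We may assume that the MSE is finite. By (2) it suffices to show $\operatorname{Var}T\ge q$, and we may assume $q>0$.

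For $\mathbf a$ near $\boldsymbol\alpha$, let $\boldsymbol\delta=\mathbf m(\mathbf a)-\mathbf m(\boldsymbol\alpha)$ and $s=\boldsymbol\delta^\top\mathbf C^{-1}\boldsymbol\delta$. The density of $\mathbf y$ at $\mathbf a$, divided by its density at $\boldsymbol\alpha$, is

$$
L=e^{Z-s/2},\qquad Z=\boldsymbol\delta^\top\mathbf C^{-1}\big(\mathbf y-\mathbf m(\boldsymbol\alpha)\big)\sim\mathcal N(0,s).
$$

Thus $\mathrm EL=1$ and $\mathrm E[L^2]=e^s$, and the Cauchy–Schwarz inequality gives

$$
(\mathrm E_{\mathbf a}T-\mathrm ET)^2=\operatorname{Cov}(T,L)^2\le(e^s-1)\operatorname{Var}T. \tag{6}
$$

Now take $\mathbf a=\boldsymbol\alpha+t\,\mathbf M^{-1}\mathbf g$. Since $\mathrm E_{\mathbf a}T=\psi(\mathbf a)-b(\mathbf a)$, equations (3) and (4) give

$$
\mathrm E_{\mathbf a}T-\mathrm ET=qt+o(t),\qquad s=qt^2+o(t^2).
$$

Dividing (6) by $t^2$ and letting $t\to0$ yields $q^2\le q\operatorname{Var}T$. ∎

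**Remark:** No regularity condition is left to verify. The expectation $\mathrm E_{\mathbf a}T=\mathrm E[TL]$ exists because $T$ and $L$ are square integrable, and the only limit is taken in an inequality between real numbers.

If $b$ is differentiable at $\boldsymbol\alpha$ but (4) fails, the same lines apply with $\mathbf g-\nabla b$ in place of $\mathbf g$. They give the biased form of the bound (cf. Onzon, 2013, Theorem 2.2),

$$
\operatorname{MSE}(\hat f_\star)\ge\sigma^2_{\star|y}+b^2+(\mathbf g-\nabla b)^\top\mathbf M^{-1}(\mathbf g-\nabla b), \tag{7}
$$

with $b$ and $\nabla b$ evaluated at $\boldsymbol\alpha$.

**Example 1 (cont'd).** Here $\sigma^2_{\star|y}=1$, $g=\cos\alpha$ and $M=1/\tau$. At $\alpha=0$,

$$
\operatorname{MSE}(\sin\hat\alpha)=1+\mathrm E[\sin^2\hat\alpha]\ <\ 1+\mathrm E[\hat\alpha^2]=\sigma^2_{\star|y}+g^2/M .
$$

So (5) can fail for a plug-in predictor even when every hyperparameter is estimated without bias. The inequality that applies to this predictor is (7).

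## 4 Examples

The proof is complete, and this section only illustrates its scope.

### 4.1 Linear mean functions

Let $\mathbf m(\mathbf a)=\mathbf D\mathbf a$ and $m_\star(\mathbf a)=\mathbf u_\star^\top\mathbf a$, with $\mathbf a$ unrestricted. Suppose that replacing $\mathbf y$ by $\mathbf y+\mathbf D\mathbf h$ adds $\mathbf h$ to $\hat{\boldsymbol\alpha}$ and leaves $\hat{\boldsymbol\beta}$ and $\hat\sigma^2$ unchanged. Maximum likelihood has this property when the maximizer exists and is unique, because the likelihood involves $\mathbf y$ and $\mathbf a$ only through $\mathbf y-\mathbf D\mathbf a$.

The plug-in predictor $\hat f_\star=\mathbf u_\star^\top\hat{\boldsymbol\alpha}+\hat{\mathbf w}^\top(\mathbf y-\mathbf D\hat{\boldsymbol\alpha})$ then satisfies

$$
\hat f_\star(\mathbf y+\mathbf D\mathbf h)=\hat f_\star(\mathbf y)+\mathbf u_\star^\top\mathbf h .
$$

If its MSE is finite, its bias is therefore constant in $\mathbf a$. Hence (5) holds at every sample size, however biased the covariance estimates are. This agrees with the analysis of Kackar and Harville (1984).

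### 4.2 Nonlinear mean functions

Under (4), the bound cannot be improved in any model. For a given $\boldsymbol\theta$, consider the predictor $\hat f_\star=\mathbf w^\top\mathbf y+T$ with

$$
T=\psi(\boldsymbol\alpha)+\mathbf g^\top\mathbf M^{-1}\mathbf D^\top\mathbf C^{-1}\big(\mathbf y-\mathbf m(\boldsymbol\alpha)\big).
$$

The function $\mathbf a\mapsto\mathrm E_{\mathbf a}T$ has value $\psi(\boldsymbol\alpha)$ and gradient $\mathbf g$ at $\boldsymbol\alpha$, so $b$ and $\nabla b$ vanish there. Also $\operatorname{Var}T=\mathbf g^\top\mathbf M^{-1}\mathbf g$, and (2) gives equality in (5). This predictor is tuned to one value of $\boldsymbol\theta$, so it shows sharpness but is not a learning method.

## 5 Discussion

The bound follows from the independence of uncorrelated jointly Gaussian variables, the second moment of a lognormal variable, and the Cauchy–Schwarz inequality. Three things make this simpler than the shorter of the two original derivations.

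Holding the covariance fixed removes the Slepian–Bangs formula, the block structure of the information matrix and the check that the covariance terms vanish. It also removes the need for a kernel that is smooth in $\boldsymbol\beta$ and for a nonsingular information matrix for $(\boldsymbol\beta,\sigma^2)$. Subtracting $\mathbf w^\top\mathbf y$ rather than the conditional mean leaves a statistic that does not change with $\mathbf a$, so no random quantity has to be differentiated. Comparing two parameter values removes the interchange of derivative and integral, which a proof by scores must assume or justify.

The argument also explains the form of (5). The inequality already holds when the covariance is known, so it accounts only for the cost of learning the mean. A bound that reflects the cost of learning the covariance needs more information about the predictor than (4).
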